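# Necessary and Sufficient Conditions for Consistency of Ensemble Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ensemble Conditional Independence Test (E-CIT) of Guan and Kuang runs a base test on $K$ disjoint subsets and adds stable quantiles of the resulting p-values. Its power is known to tend to one when the p-values share a fixed law satisfying conditions on its mean, shape and tails. We replace these conditions by a necessary and sufficient one that assumes only independence. It holds for all stable parameters and for laws that vary across subsets and with $K$. For unbiased subtests, we reduce it to one explicit index, which also determines when the ensemble has no asymptotic power. The index shows that the set of detectable alternatives grows strictly with the stability parameter on $[1,2)$ and is incomparable with the set for parameter $2$. We also find the worst-case order of the Type II error. Finally, we construct an exact, tuning-free ensemble that is consistent whenever any fixed symmetric stable ensemble is consistent at all levels.

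## 1 Introduction

Constraint-based causal discovery repeatedly calls a conditional independence test (CIT) of

$$H_0:X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad H_1:X\not\perp\!\!\!\perp Y\mid Z.$$

To make these calls cheaper, Guan and Kuang (2025) split the sample and combine the subtest p-values through a stable distribution with parameters $(\alpha,\beta,\gamma,\delta)$. Their main power result, Theorem 2, concerns i.i.d. p-values with a fixed density $f_1$ whose stable transforms are integrable. It states that the power at level $\alpha_e$ tends to one if

$$\mathbb Ep_k\le\alpha_e,\qquad f_1(t)\ge f_1(1-t)\ \ (t\le\tfrac12),\qquad \alpha\ge1,\quad\beta=\delta=0.\tag{1}$$

These hypotheses leave out important cases. The mean condition excludes weak subtests, and integrability excludes some very strong ones. A fixed common law excludes distribution drift and subset sizes that change with $K$. The theorem also gives no rate and no comparison between values of $\alpha$. Guan and Kuang list drift and the choice of $\alpha$ among their open directions.

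Our contributions are as follows:

- We characterize consistency for arbitrary independent p-values and all stable parameters (Theorem 1).
- For unbiased subtests, we give an explicit index that characterizes both full power and trivial power (Theorem 2). It yields a complete comparison of the values $\alpha\in[1,2]$. We also bound the worst-case Type II error from both sides (Theorem 3).
- We construct one exact test that inherits the consistency of every symmetric stable ensemble. Under the first condition in (1) alone, its Type II error is exponentially small (Theorem 4).

## 2 Related Work

### 2.1 Conditional Independence Testing

E-CIT is motivated by the cost of procedures such as the kernel test of Zhang et al. (2011). Averin et al. (2026) survey the area. Since no valid CIT has power without restrictions on the data distribution (Shah and Peters, 2020), we follow Guan and Kuang in stating conditions on the subtest p-values.

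### 2.2 Combination Test

Sums of transformed p-values go back to Stouffer et al. (1949) and Lipták (1958). Liu and Xie (2020) use the Cauchy transform, and Ling and Rho (2021) use stable transforms. Both give sufficient conditions for consistency against sparse Gaussian means. Much recent work concerns calibration under dependence (Chakraborty et al., 2025; Ota, 2026; Yang and Xue, 2026).

Our tuning-free statistic uses two existing ideas. Mason and Schuenemeyer (1983) combine central and tail statistics of the empirical distribution function. Csörgő et al. (1986) study normal and stable limits through integrals of that function.

### 2.3 Sums of Independent Variables

The closest results to Theorem 1 concern identically distributed summands. Kesten and Maller (1994) characterize divergence in probability of a random walk through truncated means. Hahn and Klass (1997) determine any tail probability of an i.i.d. sum up to a square, using a truncated exponential bound. Their result already implies a consistency criterion, different from ours, when the subtests are identical.

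For non-identical summands, Hitczenko and Montgomery-Smith (2001) and Klass and Nowicki (2010) estimate quantiles up to multiplicative factors. Such estimates do not decide consistency at a prescribed critical value. Theorem 1 does, and it can be read as a one-sided version of the Kolmogorov–Feller weak law.

## 3 Method

### 3.1 Consistency of the Ensemble Test

Throughout, $p_1,\dots,p_K$ take values in $(0,1)$ and are independent unless stated otherwise. Their distribution functions $G_k$ may depend on both $k$ and $K$. The level $\alpha_e\in(0,1/2)$ is fixed, and limits are taken as $K\to\infty$.

**Definition 1 (Ensemble Test; Guan and Kuang, 2025).** Let $F$ be the distribution function of $\mathbf S(\alpha,\beta,\gamma,\delta)$, let $q=F^{-1}$, and put $V_k=q(p_k)$. The ensemble p-value $p_e$ is the lower-tail probability of $\sum_kV_k$ under independent uniform p-values. The test rejects when $p_e<\alpha_e$, that is, when $\sum_kV_k$ is below its null $\alpha_e$-quantile $c_K$. Its power is $\pi_e$, and its Type II error is $\beta_e=1-\pi_e$.

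The test does not depend on $\gamma$ or $\delta$, so we take $\gamma=1$ and $\delta=0$. When $\beta=0$, we have $c_K=K^{1/\alpha}z$, where $z=q(\alpha_e)<0$.

**Definition 2 (Clipped Risk).** For real levels $l_k\le u_k$, let $W_k=\min\{u_k,\max\{l_k,V_k\}\}$. Define

$$R_K=\inf\left\{\sum_kP(V_k>u_k)+\frac{\sum_k\operatorname{Var}W_k}{\left(c_K-\sum_k\mathbb EW_k\right)^2}\right\},$$

where the infimum is over levels with $\sum_k\mathbb EW_k<c_K$.

This quantity involves only tail probabilities and two clipped moments of the individual subtests. It determines consistency completely (all proofs are in Appendix B).

**Theorem 1.** *For all stable parameters and all independent p-values, $\beta_e\le R_K$, and*

$$\pi_e\to1\quad\Longleftrightarrow\quad R_K\to0.$$

*If $G_1=\dots=G_K$ for each $K$, the equivalence also holds with the infimum restricted to levels that do not depend on $k$.*

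**Corollary 1.** *Let the p-values be i.i.d. with a fixed law, let $\beta=0$, and suppose $\mathbb EV_1^+<\infty$.*

1. *If $\alpha>1$ and $P(p_1\le t)\ge P(p_1\ge1-t)$ for $t<1/2$, then $\pi_e\to1$ if and only if $\mathbb Ep_1<1/2$.*
2. *If $\alpha=1$ and $\mathbb EV_1<z$, then $\pi_e\to1$.*

**Remark 1.** Corollary 1 contains Theorem 2 of Guan and Kuang, whose proof shows that (1) implies $\mathbb EV_1<z$. For $\alpha>1$, it raises their mean threshold from $\alpha_e$ to the optimal value $1/2$. This special case can also be obtained from the law of large numbers. Theorem 1 additionally covers undefined means, vanishing signals and drift.

### 3.2 An Explicit Criterion for Unbiased Subtests

From now on $\beta=0$, as in (1). We call the subtests *unbiased* if $G_k(t)\ge t$ for all $k$ and $t$. In this case no optimization over clipping levels is needed.

**Definition 3 (Signal Index).** Let

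$$h_K(t)=\begin{cases}(1+Kt)^{-1/\alpha}-(1+K(1-t))^{-1/\alpha},&\alpha<2,\\ -\tanh\big(q(t)/\sqrt K\big),&\alpha=2,\end{cases}$$

and define

$$\Lambda_K=-\sum_{k=1}^K\log\big(1-\mathbb Eh_K(p_k)\big).$$

The function $h_K$ is decreasing, has integral zero, and satisfies $|h_K|<1$. For unbiased subtests it follows that

$$e_k:=\mathbb Eh_K(p_k)=\int_0^1(G_k(t)-t)\,|h_K'(t)|\,dt\in[0,1).\tag{2}$$

Thus $e_k$ is a weighted area between the power curve of subtest $k$ and the diagonal.

**Theorem 2.** *For independent unbiased subtests and $0<\alpha\le2$, the following hold:*

1. ***Consistency at all levels:*** *$p_e\to0$ in probability if and only if $\Lambda_K\to\infty$.*
2. ***Consistency at one level:*** *if $\alpha\ge1$, then $\pi_e\to1$ if and only if $\Lambda_K\to\infty$.*
3. ***Trivial power:*** *$\pi_e\to\alpha_e$ if and only if $\Lambda_K\to0$.*

For $1\le\alpha\le2$, let $\mathcal C_\alpha$ be the set of unbiased arrays $(G_k)_{k\le K,\,K\ge1}$ against which $\pi_e\to1$. By Theorem 2, this set does not depend on the level.

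**Corollary 2.**

1. *If $1\le\alpha<\alpha'<2$, then $\mathcal C_\alpha\subsetneq\mathcal C_{\alpha'}$.*
2. *If $1\le\alpha<2$, neither of $\mathcal C_\alpha$ and $\mathcal C_2$ contains the other.*
3. *Suppose every $G_k$ equals a fixed, unbiased, non-uniform $G$. Then every $\alpha>1$ gives a consistent test, whereas $\alpha=1$ does so exactly when*
$$\int_0^1\frac{G(t)-t}{t^2(1-t)^2}\,dt=\infty.$$

**Remark 2.** The strict inclusions agree with the increase of power in $\alpha$ that Guan and Kuang observed in simulations. They also show that no fixed $\alpha$ is best. Each $\alpha<2$ is improved by a larger value below $2$, while $\alpha=2$ misses alternatives that all of these detect.

The choice of $\alpha$ also governs the speed of convergence. Let $f=F'$.

**Theorem 3.** *For $0<\varepsilon<1/2$, let $\bar\beta_K(\varepsilon)$ be the supremum of $\beta_e$ over independent unbiased subtests with $K^{-1}\sum_k\mathbb Ep_k\le1/2-\varepsilon$. For every $K$,*

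$$F\big(-z-2^{1/\alpha}q(\tfrac12+\varepsilon)K^{1-1/\alpha}\big)\le\bar\beta_K(\varepsilon)\le F\Big(-z-\frac{\varepsilon K^{1-1/\alpha}}{2f(0)}\Big)+e^{-K\varepsilon/8}.$$

*For fixed $\varepsilon$, the worst-case error is therefore $\Theta(K^{1-\alpha})$ if $1<\alpha<2$ and $e^{-\Theta(K)}$ if $\alpha=2$. It stays bounded away from zero if $\alpha\le1$.*

### 3.3 Combining p-values without a Stability Parameter

Although no stable ensemble dominates the others, one test outside the family retains all of their consistency.

**Definition 4 (Tuning-Free Ensemble).** Let $K\ge2$, and let $\widehat G$ be the empirical distribution function of the p-values. Writing $s=\max\{\min(t,1-t),1/K\}$, put

$$w_K(t)=\frac{\sqrt K}{s^{3/2}}\left[\frac1{(1+\log(Ks))^2}+\frac1{(1+\log(1/s))^2}\right],$$

$$T_*=\sum_{k:\,p_k<1/K}(Kp_k)^{-1/2}+\int_0^1(\widehat G(t)-t)^+w_K(t)\,dt.$$

Let $p_*$ be the upper-tail probability of $T_*$ under independent uniform p-values. The test rejects when $p_*<\alpha_e$.

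**Theorem 4.** *The tuning-free ensemble has the following properties:*

1. ***Validity:*** *$p_*$ is uniform for independent uniform p-values. Under independence, the test is valid if $G_k(t)\le t$ for all $k,t$, and it is unbiased if the subtests are.*
2. ***Domination:*** *for each $\alpha\in(0,2]$ there is a constant $C_\alpha$ such that, for all $K$ and all values of $p_1,\dots,p_K$,*
$$p_e\ge F\big(-C_\alpha(1+6/p_*)^{2/\alpha}\big).$$
*Hence, under arbitrary dependence, $p_e\to0$ in probability for some $\alpha$ implies $p_*\to0$ in probability.*
3. ***Power:*** *for independent p-values, let $\bar G=K^{-1}\sum_kG_k$ and $\varepsilon_K=\int_0^1(\bar G(t)-t)^+dt$. Then*
$$P(p_*\ge\alpha_e)\le\exp\Big(-2\big[(\sqrt K\varepsilon_K-12/\alpha_e)^+\big]^2\Big).$$

**Remark 3.** Since $\varepsilon_K\ge1/2-K^{-1}\sum_k\mathbb Ep_k$, the mean condition in (1) alone gives an exponential rate. For a fixed law $G$, the test is consistent exactly when $G(t)>t$ somewhere. The one-sided Kolmogorov–Smirnov test shares these two properties. The new feature is part 2, whose constant does not grow with $K$.

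## 4 Examples

### 4.1 Beta-Distributed p-values

Let $p_k\sim\mathrm{Beta}(a,b)$ and $1<\alpha<2$. At level $0.05$, the earlier theorem requires $b\ge19a$ and $a>1/\alpha$. In fact, the ensemble is consistent exactly when $a<b$.

If $a\ge b$, then $V_k$ is stochastically at least as large as a symmetric variable, so $\pi_e\le1/2$. If $a<b$ and $\alpha b>1$, Corollary 1 applies.

In the remaining case, $\alpha a<\alpha b\le1$ and $\mathbb EV_k$ is undefined. The left and right tails of $V_k$ have orders $x^{-\alpha a}$ and $x^{-\alpha b}$. Clip at $\pm u$, where $u=K^{1/\theta}$ and $\alpha a<\theta<\alpha b$. Then $-\mathbb EW_k\asymp u^{1-\alpha a}$ and $\mathbb EW_k^2\asymp u^{2-\alpha a}$, while $c_K=o(K)$. Hence $R_K=O(Ku^{-\alpha b}+u^{\alpha a}/K)\to0$.

### 4.2 Dense and Sparse Signals

Suppose $G_k(t)=t+\epsilon t(1-t)$, where $\epsilon\in(0,1]$ may depend on $K$. Integrating (2) gives

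$$\Lambda_K\asymp\begin{cases}\epsilon\log K,&\alpha=1,\\ \epsilon K^{1-1/\alpha},&1<\alpha\le2.\end{cases}\tag{3}$$

At the other extreme, let $p_1$ be uniform on $(0,K^{-2})$ and let the other p-values be uniform on $(0,1)$. Then $e_1\to1$ for $\alpha<2$, whereas $e_1\to0$ for $\alpha=2$. The power tends to $1$ in the first case and to $\alpha_e$ in the second.

### 4.3 Approximate p-values under the Null

Theorem 2 also applies when $H_0$ holds and the subtests are anti-conservative, in which case $\pi_e$ is the Type I error. For the distortion in (3) with $\alpha>1$, the nominal level is recovered exactly when $\epsilon K^{1-1/\alpha}\to0$. If a fixed subset size leaves a fixed $\epsilon>0$, the Type I error tends to one.

## 5 Discussion

We have determined when a stable ensemble of independent subtests is consistent and, for unbiased subtests, how the answer depends on $\alpha$.

*Applicability and Scope.* Theorem 1 assumes only independence. Theorems 2 and 3 also use unbiased subtests and a symmetric transform. The domination in Theorem 4 holds under any dependence, but the calibration of both tests uses independence under the null.

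*Practical Implementation.* Within the stable family, $\alpha=2$ suits weak signals shared by all subsets, and values just below $2$ retain sensitivity to isolated strong signals. The statistic $T_*$ avoids this choice. Its null law depends only on $K$ and can be tabulated once.

*Limitations and Future Directions.* We have not optimized the constants in Theorem 4, and we do not claim that $T_*$ is admissible or more powerful for small $K$. A characterization for overlapping subsets remains open.

## Appendix A. Stable Distributions and Standard Inequalities

Constants below do not depend on $K$, and $\asymp$ denotes two-sided bounds with such constants.

**Proposition A.1 (see Nolan, 2020).** *Let $S\sim\mathbf S(\alpha,0,1,0)$. A sum of $n$ independent copies of $S$ has the law of $n^{1/\alpha}S$. The density $f$ is even, continuous, positive and maximal at zero. For $\alpha<2$, $f(x)\asymp(1+|x|)^{-1-\alpha}$. For $\alpha=2$, $S\sim N(0,2)$.*

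With $s=\min(t,1-t)$, it follows that

$$|q(t)|\le Cs^{-1/\alpha},\qquad q'(t)\asymp s^{-1-1/\alpha}\ \ (\alpha<2),\qquad q'(t)\le C/s\ \ (\alpha=2).\tag{4}$$

We also use four classical inequalities.

- **Harris:** increasing events of independent real variables are positively correlated.
- **Paley–Zygmund:** $P(A\ge\frac12\mathbb EA)\ge(\mathbb EA)^2/(4\mathbb EA^2)$ for $A\ge0$ with $0<\mathbb EA^2<\infty$.
- **Chernoff:** a sum of independent $[0,1]$-valued variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Hoeffding:** an average of $K$ independent variables, each with range at most one, falls at least $x\ge0$ below its mean with probability at most $e^{-2Kx^2}$.

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 1

Write $W=\sum_kW_k$. If $V_k\le u_k$ for all $k$, then $\sum_kV_k\le W$. The union bound and Chebyshev's inequality give $\beta_e\le R_K$.

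Conversely, suppose $\beta_e\to0$, and fix $\varepsilon>0$. We show that $\limsup R_K\le\varepsilon$.

***Choice of levels.*** Choose $\theta=\theta_K\in(0,1/2]$ tending to zero so slowly that $\beta_e\exp(\theta^{-3})\to0$. Choose $\mu_k$ with

$$P(V_k>\mu_k)\le\theta\le P(V_k\ge\mu_k).$$

Let $B$ and $b$ be the smallest nonnegative numbers such that

$$\sum_kP(V_k>\mu_k+B)\le\varepsilon,\qquad\sum_kP(V_k<\mu_k-b)\le\theta^{-2}.$$

They exist by right continuity. Set $u_k=\mu_k+B$ and $l_k=\mu_k-b$. For identical laws we take all $\mu_k$ equal, which gives common levels.

***The clipped sum rarely reaches $c_K$.*** Let $E$ be the event that $V_k\ge l_k$ for all $k$. Each $P(V_k<l_k)$ is at most $1-\theta$, and $1-x\ge e^{-x/\theta}$ on $[0,1-\theta]$. Hence $P(E)\ge\exp(-\theta^{-3})$.

On $E$ we have $\sum_kV_k\ge W$. Both $E$ and $\{W\ge c_K\}$ are increasing events, so Harris's inequality gives

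$$P(W\ge c_K)\le\beta_e/P(E)\to0.\tag{5}$$

***Size of the summands.*** Let $\sigma^2=\operatorname{Var}W$. For an independent copy $W_k'$, we have $\operatorname{Var}W_k=\frac12\mathbb E(W_k-W_k')^2$. Therefore

$$\operatorname{Var}W_k\ge b^2\theta\,P(V_k\le l_k),\qquad\operatorname{Var}W_k\ge B^2(1-\theta)P(V_k\ge u_k).$$

By minimality, $\sum_kP(V_k\le l_k)\ge\theta^{-2}$ if $b>0$, and $\sum_kP(V_k\ge u_k)\ge\varepsilon$ if $B>0$. In all cases,

$$b^2\le\theta\sigma^2,\qquad B^2\le2\sigma^2/\varepsilon.\tag{6}$$

If $\sigma=0$ and $K$ is large, (5) shows that $W$ is a constant below $c_K$, so $R_K\le\varepsilon$. We may therefore restrict attention to those $K$ with $\sigma>0$.

Put $\zeta_k=(W_k-\mathbb EW_k)/\sigma$. The variable $W_k-\mu_k$ lies in $[-b,B]$, has mean at most $\theta B$, and has second moment at most $b^2+\theta B^2$. By (6), uniformly in $k$,

$$-o(1)\le\zeta_k\le C_\varepsilon,\qquad\mathbb E\zeta_k^2=o(1),\qquad\text{and}\quad\sum_k\mathbb E\zeta_k^2=1.$$

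***Upward fluctuations.*** Fix $\lambda\ge2$. Taylor's formula and these bounds give

$$1+(1-o(1))\tfrac{\lambda^2}2\mathbb E\zeta_k^2\le\mathbb Ee^{\lambda\zeta_k}\le1+C_{\lambda,\varepsilon}\mathbb E\zeta_k^2.$$

Let $\zeta=\sum_k\zeta_k$. Multiplying over $k$ and using $\max_k\mathbb E\zeta_k^2\to0$, we obtain, for large $K$,

$$\mathbb Ee^{\lambda\zeta}\ge e^{(1-o(1))\lambda^2/2}\ge2e^{\lambda^2/4}.$$

The upper bound, applied with $2\lambda$, shows that $\mathbb Ee^{2\lambda\zeta}$ is bounded. By the Paley–Zygmund inequality, $P(\zeta\ge\lambda/4)$ stays bounded away from zero.

Comparing with (5), we find that $(c_K-\mathbb EW)/\sigma>\lambda/4$ for large $K$. Thus $\limsup R_K\le\varepsilon+16/\lambda^2$, and $\lambda$ is arbitrary. ∎

### B.2 Proof of Corollary 1

Let $\kappa=\lim c_K/K$, which is $0$ for $\alpha>1$ and $z$ for $\alpha=1$. Suppose $\mathbb EV_1<\kappa$. Choose a fixed $l$ with $\mathbb E\max(V_1,l)<\kappa$, and take $u=K$. Since $V_1^+$ is integrable, $KP(V_1>K)\to0$ and $\mathbb EW_1^2=o(K)$. Also, $c_K-K\mathbb EW_1$ is eventually at least a positive multiple of $K$. Hence $R_K\to0$, which proves part 2.

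For part 1, let $\Delta(t)=P(p_1\le t)-P(p_1\ge1-t)\ge0$. Then

$$\tfrac12-\mathbb Ep_1=\int_0^{1/2}\Delta(t)\,dt,\qquad-\mathbb EV_1=\int_0^{1/2}\Delta(t)q'(t)\,dt.$$

If $\mathbb Ep_1<1/2$, then $\mathbb EV_1<0$ and the preceding argument applies. Otherwise $\Delta=0$ almost everywhere, so $V_1$ is symmetric and $\pi_e\le1/2$. ∎

### B.3 Proof of Theorem 2

Let $U_k$ be independent uniform variables, and realize $p_k=G_k^{-1}(U_k)$. Unbiasedness gives $p_k\le U_k$. Define

$$\xi_k=K^{-1/\alpha}q(U_k),\qquad\eta_k=K^{-1/\alpha}q(p_k),\qquad D_k=\xi_k-\eta_k\ge0,\qquad d_k=1-\mathbb Ee^{-D_k}.$$

A set subscript, as in $D_I$, denotes summation over that set. We write $\xi$ and $D$ for the full sums. Then $\xi\sim F$ and $p_e=F(\xi-D)$.

We use the following elementary fact for arrays $x_k\in[0,1)$.

**(P)** The product $\prod_k(1-x_k)$ fails to tend to zero if and only if, along some subsequence, $\sum_kx_k$ is bounded and $\max_kx_k$ is bounded away from one.

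**Lemma B.1.** *We have $\Lambda_K\to\infty$ if and only if $\mathbb Ee^{-D}\to0$. We have $\Lambda_K\to0$ if and only if $\sum_kd_k\to0$.*

*Proof.* Put $H_K(x)=-h_K(F(K^{1/\alpha}x))$, so that

$$e_k=-\mathbb EH_K(\eta_k)=\mathbb E[H_K(\xi_k)-H_K(\eta_k)].$$

Suppose $\alpha<2$, and let $t=F(K^{1/\alpha}x)$ and $s=\min(t,1-t)$. Then

$$|h_K'(t)|\asymp K(1+Ks)^{-1-1/\alpha},\tag{7}$$

and $1/(Ks)\asymp(K^{-1/\alpha}+|x|)^\alpha$. Together with (4), this gives

$$H_K'(x)=\frac{K^{1/\alpha}|h_K'(t)|}{q'(t)}\asymp\Big(1+\frac1{Ks}\Big)^{-1-1/\alpha}\asymp(1+|x|)^{-1-\alpha}.$$

For $\alpha=2$, $H_K=\tanh$. In both cases, $H_K'$ is uniformly comparable to a fixed positive, continuous, integrable function, and $H_K(-\infty)\to-1$.

Consequently, $H_K(\xi_k)-H_K(\eta_k)$ is at most $C\min(D_k,1)$, and it is at least $c_M\min(D_k,1)$ when $|\xi_k|\le M$. Moreover, $KP(|\xi_k|>M)\le CM^{-\alpha}$, and $1-e^{-x}\le\min(x,1)\le2(1-e^{-x})$ for $x\ge0$. For every $M\ge1$, we conclude that

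$$C^{-1}\sum_ke_k\le\sum_kd_k\le C_M\sum_ke_k+CM^{-\alpha}.\tag{8}$$

Since $\Lambda_K\to0$ is equivalent to $\sum_ke_k\to0$, the second claim follows by letting $K\to\infty$ and then $M\to\infty$.

Now take any indices $k=k(K)$ along a subsequence. The properties of $H_K$ show that $e_k\to1$ exactly when $\eta_k\to-\infty$ in probability. Since $\xi_k\to0$ in probability, this is equivalent to $d_k\to1$. By (8) and (P), the product $e^{-\Lambda_K}=\prod_k(1-e_k)$ tends to zero if and only if $\mathbb Ee^{-D}=\prod_k(1-d_k)$ does. ∎

***Consistency at all levels.*** The law of $\xi$ does not depend on $K$. Hence $p_e\to0$ in probability exactly when $D\to\infty$ in probability, that is, when $\mathbb Ee^{-D}\to0$. Lemma B.1 gives part 1.

***Consistency at one level.*** Sufficiency follows from part 1. For necessity, suppose $\mathbb Ee^{-D}\ge r>0$ along a subsequence. We bound $\beta_e$ away from zero along it.

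We have $P(D\le\log(2/r))\ge r/2$. Also, $\xi_I$ has the law of $(|I|/K)^{1/\alpha}S$. Hence there is $M>0$ such that

$$P(\eta_I\ge-M)\ge r/4\quad\text{for every index set }I.\tag{9}$$

Let $A=\log(1/r)$ and $g(x)=\min(x^+,1)$. For an integer $J$, put

$$a_J=\mathbb Eg\big((3J)^{-1/\alpha}S\big)-2A/J.$$

Then

$$3Ja_J=(3J)^{1-1/\alpha}\,\mathbb E\min\{S^+,(3J)^{1/\alpha}\}-6A.$$

This tends to infinity with $J$: the power of $J$ diverges if $\alpha>1$, and the expectation diverges if $\alpha=1$. Fix $J$ with $Ja_J\ge2M$.

For large $K$, choose $2J$ disjoint blocks, each of size at least $K/(3J)$. The nonnegative numbers $-\log\mathbb Ee^{-D_I}$ sum to at most $A$ over these blocks. Thus we can select $J$ blocks on which they are at most $A/J$. Each selected block satisfies $\mathbb E\min(D_I,1)\le2A/J$, and therefore

$$\mathbb Eg(\eta_I)\ge\mathbb Eg(\xi_I)-\mathbb E\min(D_I,1)\ge a_J.$$

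Since $g\le1$, it follows that $P(\eta_I\ge a_J/2)\ge a_J/2$. Apply (9) to the indices outside the selected blocks. By independence and $z<0$,

$$\beta_e\ge P\Big(\sum_k\eta_k\ge0\Big)\ge\frac r4\Big(\frac{a_J}2\Big)^J>0.$$

***Trivial power.*** We have $\pi_e-\alpha_e=P(z\le\xi<z+D)$. For $K\ge2$, split the indices into sets $I$ and $I'$, each of size at least $K/3$. The densities of $\xi_I$ and $\xi_{I'}$ are uniformly bounded above, and uniformly bounded below on compact sets.

Since $D\le2\max(D_I,D_{I'})$, conditioning on each half in turn gives

$$\pi_e-\alpha_e\le C\,\mathbb E\min(D_I,1)+C\,\mathbb E\min(D_{I'},1)\le2C\sum_kd_k.$$

By Lemma B.1, this tends to zero if $\Lambda_K\to0$.

If $\Lambda_K\not\to0$, then along a subsequence one half, say $I$, has $\sum_{k\in I}d_k$ bounded away from zero. Thus $\mathbb Ee^{-D_I}\le1-2\rho$ for a fixed $\rho>0$, and so $P(D_I\ge\rho)\ge\rho$. For a large fixed $M$, the event $\{D_I\ge\rho,\ |\xi_I|\le M\}$ has probability at least $\rho/2$. On this event, the density bound for $\xi_{I'}$ bounds the conditional probability of $z\le\xi<z+\rho$ away from zero. Hence $\pi_e\not\to\alpha_e$. ∎

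### B.4 Proof of Corollary 2

For $\alpha<\alpha'<2$, (2) and (7) give $e_k^{(\alpha)}\le Ce_k^{(\alpha')}$. For either parameter, Definition 3 shows that $e_{k(K)}\to1$ exactly when $Kp_{k(K)}\to0$ in probability. Fact (P) and Theorem 2 now give $\mathcal C_\alpha\subseteq\mathcal C_{\alpha'}$.

In (3), take $\epsilon=K^{1/\alpha-1}$ if $\alpha>1$, and $\epsilon=1/\log(K+2)$ if $\alpha=1$. This array lies in $\mathcal C_{\alpha'}\setminus\mathcal C_\alpha$ for every $\alpha'\in(\alpha,2]$. The sparse array of Section 4.2 lies in $\mathcal C_\alpha\setminus\mathcal C_2$. This proves parts 1 and 2.

For part 3, the laws are identical, so $\Lambda_K\to\infty$ exactly when $Ke_1\to\infty$. If $\alpha>1$, then $K|h_K'(t)|\to\infty$ for every $t\in(0,1)$, and Fatou's lemma applies to (2). If $\alpha=1$, then $K|h_K'(t)|$ increases to $t^{-2}+(1-t)^{-2}\asymp t^{-2}(1-t)^{-2}$, and monotone convergence applies. ∎

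### B.5 Proof of Theorem 3

Use the coupling of Appendix B.3. Since $q'\ge1/f(0)$,

$$D\ge\frac{K^{-1/\alpha}}{f(0)}\sum_k(U_k-p_k).$$

The summands are independent, lie in $[0,1]$, and have total mean at least $K\varepsilon$. By Chernoff's inequality, $D\ge\varepsilon K^{1-1/\alpha}/(2f(0))$ outside an event of probability at most $e^{-K\varepsilon/8}$. The upper bound follows from $\beta_e=P(\xi\ge z+D)$.

For the lower bound, let $a=2^{1/\alpha}q(1/2+\varepsilon)$ and $p_k=F(q(U_k)-a)$. These subtests are unbiased. With $S'$ an independent copy of $S$,

$$\mathbb Ep_k=P(S'-S\le-a)=\tfrac12-\varepsilon.$$

Here $D=aK^{1-1/\alpha}$, so $\beta_e=F(-z-aK^{1-1/\alpha})$. The stated orders follow from Proposition A.1. ∎

### B.6 Proof of Theorem 4

***Validity.*** The statistic $T_*$ is nonincreasing in each p-value. With the other order statistics held fixed, it is strictly decreasing in the largest one, because $\widehat G(t)=1>t$ above that value. Its null law therefore has no atoms, and $p_*$ is uniform. The other two claims follow from monotonicity and the coupling $p_k=G_k^{-1}(U_k)$.

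***Domination.*** Under uniform p-values, the sum in $T_*$ has mean $2$, and $\mathbb E(\widehat G(t)-t)^+\le\frac12\sqrt{s/K}$. The two end intervals of length $1/K$ contribute at most $2$ to the mean of the integral. The remaining interval contributes at most

$$\int_{1/K}^{1/2}\left[\frac1{(1+\log(Ks))^2}+\frac1{(1+\log(1/s))^2}\right]\frac{ds}s\le2.$$

By Markov's inequality, for every observed sample,

$$T_*\le6/p_*.\tag{10}$$

Let $\tilde p_k$ be $p_k$ clipped to $[1/K,1-1/K]$. For a uniform p-value, $q(\tilde p_k)$ has mean zero by symmetry. Writing $q(\tilde p_k)$ as an integral of $q'$ and subtracting this mean gives the identity

$$-\sum_kq(\tilde p_k)=K\int_{1/K}^{1-1/K}(\widehat G(t)-t)\,q'(t)\,dt.\tag{11}$$

On this interval, (4) yields

$$K^{1-1/\alpha}q'(t)\le C\frac{\sqrt K}{s^{3/2}}\times\begin{cases}(Ks)^{1/2-1/\alpha},&\alpha<2,\\ s^{1/2},&\alpha=2.\end{cases}$$

The right side is at most $C'w_K(t)$, because $y^{-a}\le C_a(1+\log y)^{-2}$ for $a>0$ and $y\ge1$.

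Also, $-q(p_k)\le-q(\tilde p_k)+|q(p_k)|\mathbf 1\{p_k<1/K\}$. Using (4), (11) and $2/\alpha\ge1$, we obtain

$$-K^{-1/\alpha}\sum_kq(p_k)\le C'T_*+C\sum_{k:\,p_k<1/K}(Kp_k)^{-1/\alpha}\le C_\alpha(1+T_*)^{2/\alpha}.$$

Since $p_e=F(K^{-1/\alpha}\sum_kq(p_k))$, part 2 follows from (10).

***Power.*** For $y\ge\log2$, the function $e^{3y/2}/(1+y)^2$ is increasing and exceeds $1/2$. Taking $y=\log(1/s)$ gives $w_K\ge\sqrt K/2$.

Let $A=\{t:\bar G(t)>t\}$ and $L=\int_A(\widehat G(t)-t)\,dt$. Then $T_*\ge\sqrt K L/2$. By (10), the event $p_*\ge\alpha_e$ implies $L\le12/(\alpha_e\sqrt K)$. The variable $L$ has mean $\varepsilon_K$ and is an average of $K$ independent variables, each with range at most one. Hoeffding's inequality gives part 3. ∎
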